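\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{frontmatter}

\title{The limits of word learning under infinite uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner who hears a new word may find infinitely many meanings plausible, and the true meaning need not be among them. Learning by elimination is known to cope with some cases of infinite uncertainty. We determine when \emph{any} learner can. We assume countably many meanings, independent and identically distributed exposures, and a true meaning that is more likely to be inferred than each of its rivals. Inferences within an exposure may be correlated in any way, and learning times must hold however the meanings are labelled. The answer depends on \emph{phantom meanings}: patterns of occurrence that need not belong to any rival, but that some rival reproduces over every finite run of exposures. A word can be learnt exactly when its true meaning is not a phantom. One learner succeeds in all such cases, including cases where counting co-occurrences fails. Its error decays at the best exponential rate available to learners who abandon a meaning when they can single out a more frequent one. A learner can also stop, with a guaranteed bound on its error, exactly when the true meaning is more frequent than every phantom, and we find the optimal stopping time in the limit of small error. As an application, the known examples of learning under infinite uncertainty with independently inferred meanings become unlearnable once all rare disjunctions of the rival meanings are admitted.
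\end{abstract}

\end{frontmatter}

\section{Word learning and referential uncertainty}

An adult knows tens of thousands of words, most of them picked up from their use \citep{Bloom00}. The scene that accompanies a word supports many interpretations, and since \citet{Quine60} it has been common to suppose that it supports infinitely many. Learners have two resources against this uncertainty. Heuristics make some interpretations more plausible than others on a given occasion, and \emph{cross-situational learning} combines the evidence of different occasions. The second resource has been modelled as the elimination of meanings \citep{Siskind96}, as the accumulation of associations \citep{Yu07}, and as the testing of a single hypothesis \citep{Medina11,Trueswell13}.

\citet{BSS16} made infinite uncertainty into a mathematical problem. They showed that an eliminative learner can identify a word's meaning in finite time even if infinitely many meanings are inferred at every exposure. This works when the true meaning is always inferred and the plausibility of its rivals decays as a power law, however slow. Their result shows that infinite uncertainty can be overcome. It leaves open the question behind the debate: in which environments can a word be learnt at all, and what must a learner do to learn it whenever that is possible?

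Here we answer this question for a single word and a countable set of meanings. We assume that exposures are independent draws from a fixed distribution, under which the true meaning is the one most likely to be inferred. The true meaning may often be missing, and inferences within an exposure may be correlated arbitrarily. We allow any learning procedure, but require its learning time to hold however the meanings are labelled.

Quine observed that a meaning cannot be told apart from a rival that applies on exactly the same occasions. We show that a version of this difficulty is the only obstacle to learning. Infinitely many rivals can, between them, imitate a meaning which none of them equals. We call such a meaning a \emph{phantom}, and we find that every environment is of one of three kinds.
\begin{enumerate}
\item The true meaning is itself a phantom. No learner can identify it.
\item The true meaning is not a phantom, but some phantom is at least as frequent. The word can be learnt, but no learner can reliably stop with a guarantee of being right. If some phantom is strictly more frequent, counting co-occurrences fails.
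\item The true meaning is more frequent than every phantom. The word can be learnt, counting succeeds, and a learner can stop with any required guarantee.
\end{enumerate}
A single learner, which is told nothing about its environment, succeeds in all environments of the second and third kinds. We calculate its exponential rate of learning and show that no \emph{sound} learner does better, where a sound learner is one that abandons a meaning when it can single out a more frequent one. In the third case we also find the least time that any learner needs to give a guarantee, in the limit where the permitted error is small.

\section{What is known about learning under infinite uncertainty}

With finitely many meanings the picture is well understood. Elimination can deliver a large lexicon in a realistic time \citep{BSS10}, at a rate set by the most frequent confounder \citep{Reisenauer13}. The effects of noise \citep{Tilles12} and of forgetting \citep{Holehouse18} have also been calculated.

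With infinitely many meanings, \citet{BSS16} give a necessary and sufficient condition for elimination to succeed when the target is always inferred. For independently inferred rivals, they show that power-law decay of plausibility is enough and that logarithmic decay is not. They also make three suggestions, supported by simulations or by experience with finite models. The first is that the time needed to reach an error $\epsilon$ is close to $\ln\epsilon/\ln c$, where $c$ is the frequency of the most common confounder, even when inferences are correlated. The second is that an unreliably inferred target can be found by counting, provided that it is the most frequent meaning. The third is that the choice of procedure is unlikely to affect whether the learning time is finite. We shall see when the first two hold, and that the third fails in general.

Related questions arise in statistics. Observed frequencies converge uniformly to probabilities unless samples from some set of positive probability can be fitted in every possible way \citep{Talagrand87,Vapnik98}. Phantoms develop this idea, and describe what the frequencies do converge to. For independent meanings with probabilities $a_m\to0$, uniform convergence holds exactly when $\sum_m a_m^j<\infty$ for some $j$ \citep{Cohen23}. Under further assumptions, other estimators cannot enlarge this class \citep{Cohen24}. With correlations, even the covariances do not decide the matter \citep{Blanchard24}. The task of identifying the most frequent meaning turns out not to require uniform convergence.

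Finally, there is a large literature on selecting the best of several alternatives with a prescribed confidence \citep{Chernoff59,Garivier16}. \citet{Kim25} and \citet{Painsky26} construct confidence sets for the best of many dependent alternatives, and \citet{Degenne26} study optimal stopping rates for general problems with countably many answers. Our stopping problem is of this last type. What we add is the value of its rate in terms of phantoms, and one explicit rule that attains this rate in every environment where stopping is possible.

\section{Model of the learning problem}

Meanings are labelled $m=0,1,2,\ldots$. On the $i$th exposure to the word, the learner's heuristics deliver a set $S_i$ of inferred meanings, which may be infinite. We call $S_i$ an \emph{episode}, and make two assumptions.

\begin{description}
\item[Assumption 1:] The episodes are drawn independently from a fixed distribution $\mu$. We write $a_m$ for the probability that meaning $m$ is inferred in an episode.
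\item[Assumption 2:] One meaning, the \emph{target}, has a strictly higher probability than each of the others, the \emph{incidental meanings}.
\end{description}

We call a distribution that satisfies Assumption 2 a \emph{world}. For the analysis we give the target the label $0$, so that $a_0>a_m$ for all $m\ge1$. The case $a_0=1$ is the one in which elimination can be used. We do not require a gap between $a_0$ and $c=\sup_{m\ge1}a_m$. Since correlations within an episode are unrestricted, $\mu$ can express similarity, hierarchy or logical relations between meanings.

A \emph{learner} is any measurable rule, possibly random, that turns the first $t$ episodes into a guess. It may even be designed for the world in question. We must, however, exclude a learner that succeeds by always guessing the label $0$. We therefore define its error as
\begin{equation}
\label{error}
e(t)=\sup_{\pi}\Pr\left[\text{the guess made from }\pi(S_1),\ldots,\pi(S_t)\text{ is not }\pi(0)\right],
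\end{equation}
where $\pi$ runs over permutations of the labels. Elimination and counting treat all meanings alike, so for them the supremum changes nothing. The word is \emph{learnable} if some learner has $e(t)\to0$. The learning time $t^\ast(\epsilon)$ is the first time from which $e(t)$ stays at or below $\epsilon$.

The \emph{history} of a meaning records the episodes in which it was inferred, and $n_m(t)$ is the number of the first $t$ episodes that contain $m$. A collection of episodes \emph{isolates} $m$ if no other meaning has the same history within that collection. In the language of \citet{Goldman95}, it is a teaching set for $m$. We call $m$ \emph{isolable} if, for some $t$, the first $t$ episodes isolate it with positive probability.

\section{Formal conditions for word learning}

We state the main results in this section and derive them in the Appendices.

\subsection{Phantom meanings}

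Imagine one extra meaning which, given an episode $S$, is inferred with probability $f(S)$, independently from one episode to the next. Here $f$ is any Borel function with values in $[0,1]$. We call $f$ a \emph{phantom} if, with probability one, at every time $t$ some incidental meaning has the same history as the extra meaning. The incidental meaning may change with $t$. Every incidental meaning is a phantom, and an infinite meaning space can have many others.

Let $p(f)$ be the probability that an episode contains the target but not the extra meaning, and $q(f)$ the probability of the reverse. The extra meaning then has frequency $a_0-p+q$, and it agrees with the target in an episode with probability $1-p-q$. Let $K$ be the set of pairs $(p(f),q(f))$ over all phantoms, and define
\begin{equation}
\theta=\sup_{(p,q)\in K}(a_0-p+q),\qquad \rho=\sup_{(p,q)\in K}(1-p-q).
\end{equation}
Thus $\theta$ is the highest frequency of a phantom, and $\rho$ is the closest agreement between a phantom and the target.

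We write $(p_m,q_m)$ for the pair belonging to an incidental meaning $m$, and $(\hat p_m,\hat q_m)$ for the corresponding fractions of the first $t$ episodes. Let $K_t=\{(\hat p_m,\hat q_m):m\ge1\}$.

\begin{theorem}
\label{thm:phantom}
In every world, $K$ is compact and $K_t$ converges to $K$ in Hausdorff distance with probability one. In particular, $\max_{m\ge1}n_m(t)/t\to\theta$. Moreover, the probability $u_t$ that the first $t$ episodes fail to isolate the target satisfies
\begin{equation}
\label{ut}
u_t\ge\rho^t\qquad\text{and}\qquad\lim_{t\to\infty}u_t^{1/t}=\rho .
\end{equation}
\end{theorem}

The rivals that a learner observes in the long run are therefore the phantoms. A learner who chooses the meaning with the highest count is eventually always right if $\theta<a_0$, and eventually always wrong if $\theta>a_0$. The theorem also shows that three conditions are equivalent: $\rho<1$, the target is not a phantom, and the target is isolable.

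\subsection{Learning times for arbitrary learners}

Counting is misled by meanings whose high counts are coincidences, picked out from an infinite supply. The following \emph{isolate-and-count} learner avoids them. At time $t$, let $k=\lceil\sqrt t\,\rceil$ and $w=t^{4/5}$.

\begin{enumerate}
\item Divide the episodes into $b=\lfloor t/k\rfloor$ consecutive blocks of length $k$, ignoring any remainder. A meaning is a \emph{candidate} if at least one block isolates it.
\item Shortlist the candidates whose count $n_m(t)$ is within $w$ of the highest count of any candidate.
\item Guess the most senior meaning on the shortlist. Seniority is decided by the first time $s$ at which episodes $1,\ldots,s$ isolate the meaning, with ties broken by the lexicographic order of the histories at that time.
\end{enumerate}
If there is no candidate, the learner makes no guess. It uses neither the labels of the meanings nor any knowledge of $\mu$.

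To describe its speed, define
\begin{equation}
\label{lambda}
\chi_m=1-\left(\sqrt{p_m}-\sqrt{q_m}\right)^2,\qquad
\chi=\sup_{m\ge1\text{ isolable}}\chi_m,\qquad \lambda=\max(\rho,\chi),
\end{equation}
with $\chi=0$ if no incidental meaning is isolable. We call a learner \emph{sound} if it has the following property under every distribution of episodes, whether or not Assumption 2 holds: when $m'$ is isolable and $a_{m'}>a_m$, the probability of guessing $m$ tends to zero.

\begin{theorem}
\label{thm:learn}
A word is learnable if and only if its target meaning is not a phantom. More precisely, the following hold in every world.
\begin{enumerate}
\item[(a)] If $\rho=1$, every learner has $e(t)=1$ for all $t$.
\item[(b)] If $\rho<1$, then with probability one the isolate-and-count learner guesses the target at all sufficiently large times. Its error satisfies $e(t)\to0$ and $e(t)^{1/t}\to\lambda$.
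\item[(c)] The isolate-and-count learner is sound, and every sound learner has $\liminf e(t)^{1/t}\ge\lambda$. If $a_0=1$, or if all meanings are inferred independently, this bound holds for every learner.
\end{enumerate}
\end{theorem}

Any chance at all that finitely many episodes single out the target is thus enough for learning. Without such a chance no procedure helps. If $\rho<1$ and $c<a_0$, then $\lambda<1$, because $\sqrt{p_m}-\sqrt{q_m}\ge(a_0-a_m)/2$. Whenever $0<\lambda<1$, the learning time is
\begin{equation}
\label{time}
t^\ast(\epsilon)\sim\frac{\ln\epsilon}{\ln\lambda}\qquad\text{as }\epsilon\to0 .
\end{equation}
The two terms in $\lambda$ describe the two ways of being slow. A phantom may keep agreeing with the target, or an isolable rival may have a run of good luck.

When $a_0=1$, every $q$ vanishes and $\lambda=\rho=\theta$. The formula $\ln\epsilon/\ln c$ of \citet{BSS16} therefore extends to arbitrary correlations once the most frequent confounder is replaced by the most frequent phantom.

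\subsection{Knowing that a word has been learnt}

An eliminative learner knows when it has finished, since only one meaning remains. Once the target can be missing, being right and having grounds to stop are separate achievements. Consider a learner that may, at a time $\tau$ of its own choosing, stop and announce a meaning. We call it \emph{$\epsilon$-safe} if, in every world, it announces an incidental meaning with probability at most $\epsilon$. The word is \emph{verifiable} in a given world if, for every $\epsilon>0$, some $\epsilon$-safe learner stops there with probability one.

The following \emph{propose-and-test} rule resembles the procedure of \citet{Trueswell13}, although it keeps much more information. At each time $s$ at which a single meaning has the highest count, that meaning is proposed. It is then compared with each other meaning $m$, using only episodes after $s$. If $A$ of these contain the proposal without $m$, and $B$ contain $m$ without the proposal, the evidence against $m$ is
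\begin{equation}
\label{evidence}
W=\int_0^1(1+v)^A(1-v)^B\,{\rm d}v .
\end{equation}
The rule announces the proposal made at time $s$ as soon as its evidence against every other meaning is at least $s(s+1)/\epsilon$. If several proposals qualify at once, it takes the earliest. Expression (\ref{evidence}) is a mixture of likelihood ratios in the manner of \citet{Robbins70}.

Define
\begin{equation}
d(p,q)=p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q}\quad\text{for }p>q,\qquad D=\min_{(p,q)\in K}d(p,q),
\end{equation}
with $d(p,q)=0$ for $p\le q$ and $0\ln0=0$. The function $d$ is continuous, and $D>0$ exactly when $\theta<a_0$.

\begin{theorem}
\label{thm:verify}
A word is verifiable if and only if $\theta<a_0$. The propose-and-test rule is $\epsilon$-safe, and the following hold in every world.
\begin{enumerate}
\item[(a)] If $\theta\ge a_0$, every $\epsilon$-safe learner announces the target with probability at most $\epsilon$.
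\item[(b)] If $\theta<a_0$, the rule stops with probability one, and $\tau/\ln(1/\epsilon)\to1/D$ in probability as $\epsilon\to0$. For every family of $\epsilon$-safe learners and every $0<\eta<1$,
\begin{equation}
\label{converse}
\Pr\left[\tau\le(1-\eta)\ln(1/\epsilon)/D\right]\to0\qquad\text{as }\epsilon\to0 .
\end{equation}
\item[(c)] Let $\epsilon\le0.1$. If some $\epsilon$-safe learner announces the target within $T$ episodes with probability at least $0.9$, then the rule stops within $200T^2$ episodes with probability at least $0.6$.
\end{enumerate}
\end{theorem}

No supremum over labellings is taken in these stopping times. The lower bounds apply even to a learner that was built with the true world and the true label in mind, as long as it remains safe in other worlds.

\section{Three examples}
\label{sec:examples}

\subsection{Decaying plausibility}

\begin{corollary}
\label{cor:decay}
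If $\sum_m a_m^j<\infty$ for some integer $j\ge1$, then $\theta=c<a_0$ whatever the correlations, and the word is verifiable. If, in addition, all meanings are inferred independently, then
\begin{equation}
\label{indep}
\lambda=\left(\sqrt{a_0c}+\sqrt{(1-a_0)(1-c)}\right)^2,\qquad D=d\big(a_0(1-c),\,(1-a_0)c\big).
\end{equation}
If all meanings are inferred independently and the sum diverges for every $j$, the word is not learnable.
\end{corollary}

This explains why \citet{BSS16} found so little effect of correlations on long learning times: their simulations used power laws, for which $\theta=c$ under any correlations. Equation (\ref{indep}) gives the exact rate for their model of an unreliably inferred target. The last statement shows that, for independent meanings, logarithmic decay defeats every learner.

\subsection{Cluttered episodes}

Suppose that an episode is cluttered with probability $\beta$, where $0<\beta<1$. In a cluttered episode, each incidental meaning is inferred independently with probability $\delta$, where $0<\delta<1$. In other episodes none is inferred. The target is inferred independently of all this, with probability $a_0>\beta\delta$. This is a caricature of the finding that a minority of exposures are far more informative than the rest \citep{Medina11}.

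Every pattern of occurrence over finitely many cluttered episodes is shown by infinitely many incidental meanings. Hence none of them is isolable, and the phantoms are exactly the functions that vanish on almost every uncluttered episode. It follows that
\begin{equation}
c=\beta\delta,\qquad\theta=\beta,\qquad\lambda=\rho=1-a_0(1-\beta).
\end{equation}
Take $\beta=0.9$, $\delta=0.01$ and $a_0=0.5$. The target is more than fifty times as frequent as any rival, yet a counting learner is eventually always wrong and the word is not verifiable. The isolate-and-count learner succeeds, with $\lambda=0.95$. So the choice of procedure can decide whether the learning time is finite. If instead $a_0=1$, elimination succeeds, but for small $\epsilon$ it takes about 45 times as long as $\ln\epsilon/\ln c$ predicts.

\subsection{Disjunctive meanings}

One reason for believing in infinite uncertainty is that meanings can be combined without limit, as in ``rabbit or kettle or Tuesday''. What happens if the learner entertains such combinations? Fix any $0<\eta<a_0$. Add to the meaning space every finite disjunction of incidental meanings whose frequency is at most $\eta$, where a disjunction is inferred whenever one of its terms is. Assumption 2 continues to hold.

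\begin{corollary}
\label{cor:disj}
Start from a learnable world in which all meanings are inferred independently, and add disjunctions in this way. If the original meanings satisfy $\sum_m a_m<\infty$, the word remains verifiable. If $\sum_m a_m=\infty$, it is no longer learnable.
\end{corollary}

The sum $\sum_m a_m$ is the mean number of original meanings inferred in an episode. For $a_m=cm^{-\gamma}$, it is infinite when $0<\gamma\le1$, which is the regime in which \citet{BSS16} demonstrated learning under infinite uncertainty. Throughout this regime, disjunctions of arbitrarily low frequency make learning impossible.

\section{Discussion}

Our results qualify the conclusion that word-learning heuristics can be very weak. A heuristic may miss the target most of the time and admit infinitely many rivals, and learning remains possible as long as the target can be isolated. However, making each rival implausible is not enough. In Corollary~\ref{cor:disj}, the added meanings can all be as rare as we please. They prevent learning because there are enough of them to fit any history. The heuristics must therefore limit what the rivals can imitate collectively.

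The supremum in (\ref{error}) matters for Theorem~\ref{thm:learn}(a). A learner equipped with an innate list of all meanings can work through that list, as in \citet{Gold67}. Indeed, if the candidates are the first $k$ labels and seniority is the order of the labels, our convergence argument applies in every world. When the target is a phantom, though, the time taken has no bound over the possible orderings of the list. Theorem~\ref{thm:verify} shows further that such a list never turns an unverifiable word into a verifiable one. When the target is not a phantom no list is needed, since the order in which meanings are isolated supplies one.

Several idealisations remain. Our learners have unlimited memory and can compare the histories of infinitely many meanings, so they mark the limits of learning and are not offered as models of children. We have treated one word at a time, and have not allowed correlations between episodes. The rates $\lambda$ and $D$ describe the limit of small error, and Theorem~\ref{thm:verify}(c) is our only comparison of learning times at a fixed error. Finally, when the target can be missing and meanings are correlated, we have proved $\lambda$ optimal only among sound learners. The criterion for learnability does not depend on that restriction.

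\section{Conclusions}

We have given exact conditions for learning, and for verifying, the meaning of a word among countably many alternatives. They hold when episodes are independent and identically distributed and the target is the most probable meaning, and they allow any correlations within an episode. Learning that is uniform over labellings is possible when the target differs from every phantom, and verification is possible when it is more frequent than every phantom. Both conditions are also necessary, and in each case one explicit procedure succeeds whenever any procedure does. With finitely many meanings, the phantoms are just the rivals themselves and both conditions follow from Assumption 2. In this model, infinite uncertainty prevents learning only when the rivals can jointly imitate the target.

\begin{thebibliography}{99}

\bibitem[Blanchard et~al.(2024)]{Blanchard24}
Blanchard, M., Cohen, D., Kontorovich, A., 2024. Correlated binomial process. Proceedings of Machine Learning Research 247, 551--595.

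\bibitem[Bloom(2000)]{Bloom00}
Bloom, P., 2000. How Children Learn the Meanings of Words. MIT Press.

\bibitem[Blythe et~al.(2010)]{BSS10}
Blythe, R.A., Smith, K., Smith, A.D.M., 2010. Learning times for large lexicons through cross-situational learning. Cognitive Science 34, 620--642.

\bibitem[Blythe et~al.(2016)]{BSS16}
Blythe, R.A., Smith, A.D.M., Smith, K., 2016. Word learning under infinite uncertainty. Cognition 151, 18--27. arXiv:1412.2487.

\bibitem[Chernoff(1959)]{Chernoff59}
Chernoff, H., 1959. Sequential design of experiments. Annals of Mathematical Statistics 30, 755--770.

\bibitem[Cohen and Kontorovich(2023)]{Cohen23}
Cohen, D., Kontorovich, A., 2023. Local Glivenko--Cantelli. Conference on Learning Theory. arXiv:2209.04054.

\bibitem[Cohen et~al.(2024)]{Cohen24}
Cohen, D., Kontorovich, A., Weiss, R., 2024. The empirical mean is minimax optimal for local Glivenko--Cantelli. arXiv:2410.02835.

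\bibitem[Degenne and Serr\'e(2026)]{Degenne26}
Degenne, R., Serr\'e, G., 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

\bibitem[Dembo and Zeitouni(1998)]{Dembo98}
Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd ed. Springer.

\bibitem[Garivier and Kaufmann(2016)]{Garivier16}
Garivier, A., Kaufmann, E., 2016. Optimal best arm identification with fixed confidence. Conference on Learning Theory.

\bibitem[Gold(1967)]{Gold67}
Gold, E.M., 1967. Language identification in the limit. Information and Control 10, 447--474.

\bibitem[Goldman and Kearns(1995)]{Goldman95}
Goldman, S.A., Kearns, M.J., 1995. On the complexity of teaching. Journal of Computer and System Sciences 50, 20--31.

\bibitem[Gollakota et~al.(2022)]{Gollakota22}
Gollakota, A., Klivans, A.R., Kothari, P.K., 2022. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. arXiv:2211.13312.

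\bibitem[Hladk\'y and Rocha(2020)]{Hladky20}
Hladk\'y, J., Rocha, I., 2020. Independent sets, cliques, and colorings in graphons. European Journal of Combinatorics 88, 103108.

\bibitem[Hoeffding(1961)]{Hoeffding61}
Hoeffding, W., 1961. The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

\bibitem[Holehouse and Blythe(2018)]{Holehouse18}
Holehouse, J., Blythe, R.A., 2018. Cross-situational learning of large lexicons with finite memory. arXiv:1809.11047.

\bibitem[Kim and Ramdas(2025)]{Kim25}
Kim, I., Ramdas, A., 2025. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

\bibitem[Littlestone and Warmuth(1986)]{Littlestone86}
Littlestone, N., Warmuth, M.K., 1986. Relating data compression and learnability. Technical report, University of California, Santa Cruz.

\bibitem[Medina et~al.(2011)]{Medina11}
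Medina, T.N., Snedeker, J., Trueswell, J.C., Gleitman, L.R., 2011. How words can and cannot be learned by observation. PNAS 108, 9014--9019.

\bibitem[Painsky(2026)]{Painsky26}
Painsky, A., 2026. Inferring the winner among dependent binomials. arXiv:2612.20565.

\bibitem[Quine(1960)]{Quine60}
Quine, W.V.O., 1960. Word and Object. MIT Press.

\bibitem[Reisenauer et~al.(2013)]{Reisenauer13}
Reisenauer, R., Smith, K., Blythe, R.A., 2013. Stochastic dynamics of lexicon learning in an uncertain and nonuniform world. Physical Review Letters 110, 258701.

\bibitem[Robbins(1970)]{Robbins70}
Robbins, H., 1970. Statistical methods related to the law of the iterated logarithm. Annals of Mathematical Statistics 41, 1397--1409.

\bibitem[Siskind(1996)]{Siskind96}
Siskind, J.M., 1996. A computational study of cross-situational techniques for learning word-to-meaning mappings. Cognition 61, 39--91.

\bibitem[Talagrand(1987)]{Talagrand87}
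Talagrand, M., 1987. The Glivenko--Cantelli problem. Annals of Probability 15, 837--870.

\bibitem[Tilles and Fontanari(2012)]{Tilles12}
Tilles, P.F.C., Fontanari, J.F., 2012. Critical behavior in a cross-situational lexicon learning scenario. EPL 99, 60001.

\bibitem[Trueswell et~al.(2013)]{Trueswell13}
Trueswell, J.C., Medina, T.N., Hafri, A., Gleitman, L.R., 2013. Propose but verify: fast mapping meets cross-situational word learning. Cognitive Psychology 66, 126--156.

\bibitem[Vapnik(1998)]{Vapnik98}
Vapnik, V.N., 1998. Statistical Learning Theory. Wiley.

\bibitem[Yu and Smith(2007)]{Yu07}
Yu, C., Smith, L.B., 2007. Rapid word learning under uncertainty via cross-situational statistics. Psychological Science 18, 414--420.

\end{thebibliography}

\newpage
\appendix

\section{Derivation of Theorem~\ref{thm:phantom}}

The space of episodes $\X=\{0,1\}^{\mathbb N}$ is compact and metrisable in the product topology. We write $\mu_t$ for the empirical distribution of the first $t$ episodes, $\nu^k$ for the $k$-fold product of a measure $\nu$, and $\KL$ for relative entropy. We use the following standard facts.

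\begin{enumerate}
\item[(F1)] Almost surely $\mu_t\to\mu$ weakly. For each Borel set $F\subset\X^k$, almost surely $\mu_t^k(F)\to\mu^k(F)$. This is the strong law for U-statistics \citep{Hoeffding61}, since tuples with a repeated index contribute at most $k^2/t$.
\item[(F2)] If finite measures $P_t$ converge weakly to $P$, then $\limsup P_t(F)\le P(F)$ for closed $F$, and $\liminf P_t(U)\ge P(U)$ for open $U$.
\item[(F3)] The function $\KL(\cdot\|\mu)$ is weakly lower semicontinuous. For a weakly closed set $C$ of distributions, Sanov's theorem gives $\limsup t^{-1}\ln\Pr[\mu_t\in C]\le-\inf_{\nu\in C}\KL(\nu\|\mu)$ \citep{Dembo98}.
\item[(F4)] Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals on disjoint blocks. For any event $E$, $\KL(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$.
\end{enumerate}

\subsection{Every limit of observed rivals is a phantom}

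For $\sigma\in\{0,1\}^k$, let $F_\sigma\subset\X^k$ consist of the sequences in which no incidental meaning has history $\sigma$. This set is closed. We work on the event of probability one on which (F1) holds for all these countably many sets.

Suppose that, along some sequence of times, the points of $K_t$ belonging to incidental meanings $m_t$ converge to $(p,q)$. Let $\nu_{t,1}$ be the restriction of $\mu_t$ to episodes that contain $m_t$, and let $\nu_{t,0}=\mu_t-\nu_{t,1}$. Along a further subsequence these converge weakly to measures $\nu_1$ and $\nu_0$ with sum $\mu$. Hence $\nu_1=f\mu$ and $\nu_0=(1-f)\mu$ for a Borel function $f$ with values in $[0,1]$. The set of episodes containing the target is both open and closed, so $(p,q)=(p(f),q(f))$.

Fix $\sigma$, and put $\Pi_t=\nu_{t,\sigma_1}\otimes\cdots\otimes\nu_{t,\sigma_k}$ and $\Pi=\nu_{\sigma_1}\otimes\cdots\otimes\nu_{\sigma_k}$. On every sequence to which $\Pi_t$ gives mass, $m_t$ has history $\sigma$. Thus $\Pi_t(F_\sigma)=0$. The nonnegative measures $\mu_t^k-\Pi_t$ converge weakly to $\mu^k-\Pi$, so by (F2) and (F1),
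\begin{equation}
\mu^k(F_\sigma)-\Pi(F_\sigma)\ge\limsup\,\mu_t^k(F_\sigma)=\mu^k(F_\sigma).
\end{equation}
Therefore $\Pi(F_\sigma)=0$. But $\Pi(F_\sigma)$ is the probability that the extra meaning defined by $f$ has history $\sigma$ while no incidental meaning does. As $\sigma$ was arbitrary, $f$ is a phantom and $(p,q)\in K$. Weak limits are used in a similar way for independent sets in graph limits \citep{Hladky20}.

\subsection{Every phantom is a limit of observed rivals}

Let $f$ be a phantom. At each time some incidental meaning shares the history of the extra meaning, so the observed pair of fractions for the extra meaning lies in $K_t$. By the strong law, this pair converges to $(p(f),q(f))$.

Apply this to a countable dense subset of $K$. Almost surely, every point in the closure of $K$ is then a limit of points of $K_t$. By the previous subsection all such limits lie in $K$, so $K$ is closed. Since all the sets lie in the compact square $[0,1]^2$, the two subsections together give Hausdorff convergence. In particular, the maximum or minimum of a continuous function over $K_t$ converges to its maximum or minimum over $K$. As $n_m/t=n_0/t-\hat p_m+\hat q_m$, we obtain $\max_{m\ge1}n_m/t\to\theta$.

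\subsection{The probability that the target is not isolated}

Let $H_t\subset\X^t$ consist of the sequences that fail to isolate the target, so that $u_t=\mu^t(H_t)$. This set is invariant under reordering, and any $k$ episodes from a sequence in $H_t$ form a sequence in $H_k$. Thus $u_{s+t}\le u_su_t$, and $u_t^{1/t}$ converges to its infimum $r$.

Some phantom agrees with the target in an episode with probability $\rho$. It does so in all of the first $t$ episodes with probability $\rho^t$, and then an incidental meaning does too. Hence $u_t\ge\rho^t$ and $r\ge\rho$. It remains to prove $r\le\rho$, for which we may assume $r>0$.

Let $P_t$ be $\mu^t$ conditioned on $H_t$. Then
\begin{equation}
\label{entropy}
\KL(P_t\|\mu^t)=-\ln u_t\le t\ln(1/r).
\end{equation}
Let $L_t$ be the empirical distribution of a sequence drawn from $P_t$. The space of distributions on $\X$ is compact and metrisable, so along a subsequence $L_t$ converges in law to a random distribution $\nu$. We establish two properties of $\nu$.

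First, $\KL(\nu\|\mu)\le\ln(1/r)$ almost surely. Any distribution that violates this bound has an open neighbourhood $U$ on whose closure the relative entropy is at least $\ln(1/r)+\eta$, for some $\eta>0$. By (F3),
\[
P_t[L_t\in U]\le r^{-t}\Pr[\mu_t\in\overline U]\to0,
\]
so $\Pr[\nu\in U]=0$ by (F2). Countably many such neighbourhoods cover all the violating distributions.

Second, $\nu^k(H_k)=1$ almost surely for every $k$. Let $P_{t,k}$ be the law of the first $k$ episodes under $P_t$. By exchangeability it is within $k^2/t$ of $\E L_t^k$ in total variation. Along our subsequence it therefore converges weakly to $\E\nu^k$. By (F4) and (\ref{entropy}), for $t\ge k$,
\[
\KL(P_{t,k}\|\mu^k)\le\frac{t\ln(1/r)}{\lfloor t/k\rfloor}\le2k\ln(1/r).
\]
Let $F$ be the complement of $H_k$. Given $0<\eta<1$, choose an open set $U\supset F$ with $\mu^k(U\setminus F)\le\eta$. Since $P_{t,k}(F)=0$, (F2) and (F4) give
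\begin{equation}
\E\nu^k(F)\le\liminf P_{t,k}(U\setminus F)\le\frac{2k\ln(1/r)+\ln2}{\ln(1/\eta)} .
\end{equation}
Letting $\eta\to0$ proves the second property.

Fix one $\nu$ with both properties. Let $g={\rm d}\nu/{\rm d}\mu$ and $G=\{g>0\}$. By Jensen's inequality,
\[
\ln\mu(G)=\ln\int g^{-1}\,{\rm d}\nu\ge-\KL(\nu\|\mu)\ge\ln r .
\]
The second property gives $\mu^k(G^k\setminus H_k)=0$ for all $k$. Now return to episodes drawn from $\mu$. Almost surely, for every $t$, some incidental meaning agrees with the target on all those of the first $t$ episodes that lie in $G$. Hence $\max_{K_t}(1-p-q)\ge\mu_t(G)$. Letting $t\to\infty$ gives $\rho\ge\mu(G)\ge r$. \qed

\section{Derivation of Theorem~\ref{thm:learn}}

\subsection{A bound for every learner}

Let $\pi$ be a uniformly random permutation of $\{0,\ldots,n\}$ that fixes all other labels. Let $N_{t,n}$ count the meanings in $\{0,\ldots,n\}$, including the target, that have the target's history at time $t$. Given the original episodes, the permutations that produce the same relabelled episodes form a coset of the group of history-preserving permutations. Given both the original and the relabelled episodes, $\pi(0)$ is therefore uniform over $N_{t,n}$ labels. Any guess is correct with probability at most $\E[1/N_{t,n}]$.

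Let $n\to\infty$, and write $N_t$ for the total number of meanings with the target's history. We obtain
\begin{equation}
\label{anylearner}
e(t)\ge1-\E[1/N_t]\ge u_t/2\ge\rho^t/2 .
\end{equation}

If $\rho=1$, the set of incidental meanings that share the target's history is almost surely nonempty at every time. These sets decrease with $t$. Their intersection is almost surely empty, because $p_m\ge a_0-a_m>0$ for each $m$. They must therefore all be infinite, and (\ref{anylearner}) gives $e(t)=1$. This proves (a).

\subsection{Convergence of the isolate-and-count learner}

Under any distribution of episodes, an isolable meaning is isolated by each block with a probability that stays bounded away from zero for large $t$. The blocks are independent and $b\sim\sqrt t$. By the Borel--Cantelli lemma, the meaning is almost surely a candidate at all sufficiently large times. If $m'$ is isolable and $a_{m'}>a_m$, the strong law also gives $n_{m'}-n_m>w$ eventually, and then $m$ is not shortlisted. The learner is therefore sound.

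Each candidate is specified by a block and a history within that block, and there are at most $b2^k$ such specifications. Conditional on the block, the specified meaning is fixed and the other $t-k$ episodes are still independent draws from $\mu$. This is the sample-compression argument of \citet{Littlestone86}. For large $t$, Hoeffding's inequality gives
\begin{equation}
\Pr\left[\,|n_m-ta_m|>w/2\text{ for some candidate }m\right]\le2b\,2^k\,{\rm e}^{-2(w/2-k)^2/t}.
\end{equation}
The right-hand side is summable in $t$, because $w^2/t=t^{3/5}$ and $k\sim t^{1/2}$.

Now suppose $\rho<1$, so that the target is isolable. Almost surely, for all large $t$, the target is a candidate and every candidate $m$ satisfies
\[
n_0\ge ta_0-w/2\ge ta_m-w/2\ge n_m-w .
\]
The target is then on the shortlist. At most $2^s$ meanings are isolated by the first $s$ episodes, so only finitely many meanings are senior to the target. Each of them is less frequent than the target and eventually stays off the shortlist. The guess is therefore eventually always correct. The learner does not use labels, so $e(t)$ is simply its probability of failing to guess $0$, and $e(t)\to0$.

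\subsection{Its rate of convergence}

If the learner fails, then either the target is not a candidate, or some incidental candidate has $n_m\ge n_0-w$. The first event has probability $u_k^b$.

For the second, condition on a block and on an incidental meaning $m$ that it specifies. Almost surely $m$ is isolable, since there are only countably many meanings. Let $\xi=\mathbf 1[m\in S]-\mathbf 1[0\in S]$. The sum of $\xi$ over the other $t-k$ episodes must be at least $-w-k$. For any $z\ge1$, Markov's inequality bounds the probability of this by $z^{w+k}Z(z)^{t-k}$, where
\begin{equation}
Z(z)=\E z^{\xi}=1-p_m-q_m+q_mz+p_m/z .
\end{equation}
Take $z=\min(t,\sqrt{p_m/q_m})$, or $z=t$ if $q_m=0$. Then $Z(z)\le\chi_m+1/t$, and so
\begin{equation}
e(t)\le u_k^{\,b}+b\,2^k\,t^{w+k}\,(\chi+1/t)^{t-k}.
\end{equation}
By (\ref{ut}), and since $kb/t\to1$ and $(w+k)\ln t=o(t)$, we obtain $\limsup e(t)^{1/t}\le\lambda$. The matching lower bound follows from soundness and the next subsection, which completes (b).

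\subsection{Optimality}

By (\ref{anylearner}), every learner has $\liminf e(t)^{1/t}\ge\rho$. If $q_m=0$, then $\chi_m=1-p_m\le\rho$. This settles the case $a_0=1$, and leaves us to consider isolable incidental meanings with $q_m>0$.

For such an $m$, take $z>\sqrt{p_m/q_m}$ and define $\nu$ by ${\rm d}\nu/{\rm d}\mu=z^\xi/Z(z)$. Under $\nu$ the meaning $m$ is more frequent than the meaning $0$. It is also still isolable, since $\nu$ and $\mu$ have the same null sets. For a sound learner, the event $E_t$ that it does not guess $0$ therefore has $\nu^t(E_t)\to1$.

Let $\Lambda_t=\ln({\rm d}\nu^t/{\rm d}\mu^t)$, and let $\gamma>\KL(\nu\|\mu)$. By the law of large numbers,
\begin{equation}
e(t)\ge\mu^t(E_t)\ge{\rm e}^{-t\gamma}\,\nu^t\big(E_t\cap\{\Lambda_t\le t\gamma\}\big)={\rm e}^{-t\gamma}(1-o(1)).
\end{equation}
As $z$ decreases to $\sqrt{p_m/q_m}$,
\[
\KL(\nu\|\mu)=\frac{q_mz-p_m/z}{Z(z)}\ln z-\ln Z(z)\to-\ln\chi_m .
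\]
Hence $\liminf e(t)^{1/t}\ge\chi_m$, as required.

Finally, suppose that all meanings are independent. Take any learner and any $m\ge1$, and let $\nu$ be $\mu$ with the labels $0$ and $m$ exchanged. Consider a sequence with $A$ episodes containing $0$ without $m$, and $B$ containing $m$ without $0$. Up to a common factor, it has weight $p_m^Aq_m^B$ under $\mu^t$ and $q_m^Ap_m^B$ under $\nu^t$. Since $p_m>q_m$, we have $\nu^t\ge\mu^t$ on the event $\{n_m\ge n_0\}$. No guess is correct under both labellings, so
\[
2e(t)\ge\mu^t[n_m\ge n_0].
\]
By Cram\'er's theorem \citep{Dembo98}, the $t$th root of the right-hand side tends to $\inf_{z\ge1}Z(z)=\chi_m$. Thus, for independent meanings and every learner,
\begin{equation}
\label{swap}
\liminf e(t)^{1/t}\ge\sup_{m\ge1}\chi_m .
\end{equation}
This completes (c). \qed

\section{Derivation of Theorem~\ref{thm:verify}}

Write $d_t=\min_{K_t}d$. By Theorem~\ref{thm:phantom}, $d_t\to D$ almost surely.

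\subsection{Safety and speed of the rule}

Condition on the first $s$ episodes, and suppose that they lead to the proposal of an incidental meaning $m$. Consider its evidence against the target. For each $v$, a further episode multiplies the integrand in (\ref{evidence}) by an independent nonnegative factor with mean $1+v(a_m-a_0)\le1$. So $W$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it ever reaches $s(s+1)/\epsilon$ with probability at most $\epsilon/(s(s+1))$. Summing over $s$ shows that the rule is $\epsilon$-safe.

For $A>B$ and $N=A+B$, the substitution $x=(1+v)/2$ gives
\begin{align}
\label{Wbound}
W&=2^{N+1}\int_{1/2}^1x^A(1-x)^B\,{\rm d}x\ge2^N\int_0^1x^A(1-x)^B\,{\rm d}x\nonumber\\
&=\frac{2^N}{(N+1)\binom NA}\ge\frac{{\rm e}^{d(A,B)}}{N+1}.
\end{align}
The last step uses $\binom NA(A/N)^A(B/N)^B\le1$. Note that $d(A,B)=t\,d(A/t,B/t)$.

If $\theta<a_0$, the target is almost surely proposed at some time $s$. At time $t>s$, the pair $(A/t,B/t)$ for each rival lies within $s/t$ of a point of $K_t$ in each coordinate. By Theorem~\ref{thm:phantom}, all rivals eventually have $A>B$. By (\ref{Wbound}) and the uniform continuity of $d$, the smallest value of $\ln W$ over all rivals is then at least $t(D-o(1))$. Hence, almost surely, the rule stops for every $\epsilon$ and
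\begin{equation}
\label{upper}
\limsup_{\epsilon\to0}\ \tau/\ln(1/\epsilon)\le1/D .
\end{equation}

\subsection{A bound for every safe learner}

Fix an $\epsilon$-safe learner and a time $t$, and let $E$ be the event that the learner announces $0$ by time $t$. Probabilities of $E$ include any randomness of the learner. We replace $\mu$ by the empirical distribution $\mu_n$ of a much larger sample, a device used for testable learning by \citet{Gollakota22}. When we average over that sample, $t$ draws from $\mu_n$ are independent draws from $\mu$ unless an index is repeated. Thus
\begin{equation}
\label{resample}
\left|\,\E\mu_n^t(E)-\mu^t(E)\right|\le t^2/n .
\end{equation}

Given the sample, choose an incidental meaning $m$ whose pair $(\hat p,\hat q)$ attains $d_n$. If $\hat p\le\hat q$, put $\nu=\mu_n$. Otherwise, obtain $\nu$ from $\mu_n$ by rescaling the events ``$0$ without $m$'' and ``$m$ without $0$'' so that each has mass $(\hat p+\hat q)/2$. If $\hat q=0$, the second mass is placed on the episode $\{m\}$. In all cases $\KL(\mu_n\|\nu)=d_n$.

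Under $\mu_n$, the variable $\ln({\rm d}\mu_n/{\rm d}\nu)$ has mean $d_n$. It vanishes if $\hat p\le\hat q$, and otherwise its second moment is
\begin{equation}
\label{variance}
\hat p\ln^2\frac{2\hat p}{\hat p+\hat q}+\hat q\ln^2\frac{2\hat q}{\hat p+\hat q}\le\ln^22+\frac12\max_{0\le x\le1}x\ln^2x<1 .
\end{equation}

The distribution $\nu$ has finite support, so the probabilities of the meanings under $\nu$ take finitely many values. Since $m$ is at least as probable as $0$, the largest value is attained by some $m'\ne0$. Mixing in the episode $\{m'\}$ with any positive probability produces a world whose target is $m'$. In that world $E$ has probability at most $\epsilon$. Letting the mixing probability tend to zero gives
\begin{equation}
\label{safe}
\nu^t(E)\le\epsilon .
\end{equation}

If $\theta\ge a_0$, then $d_n\to0$. By Pinsker's inequality, $\mu_n^t(E)\le\epsilon+\sqrt{td_n/2}$. Letting $n\to\infty$ in (\ref{resample}) gives $\mu^t(E)\le\epsilon$ for every $t$, which proves (a). The learner stops with probability at most $2\epsilon$, so the word is not verifiable.

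If $\theta<a_0$, let $\gamma>D$. Split $E$ according to whether $\ln({\rm d}\mu_n^t/{\rm d}\nu^t)$ exceeds $t\gamma$. Whenever $d_n<\gamma$, (\ref{safe}), (\ref{variance}) and Chebyshev's inequality give
\[
\mu_n^t(E)\le\epsilon\,{\rm e}^{t\gamma}+\frac1{t(\gamma-d_n)^2}.
\]
Since $\mu_n^t(E)\le1$, we may let $n\to\infty$ in (\ref{resample}) to obtain
\begin{equation}
\mu^t(E)\le\epsilon\,{\rm e}^{t\gamma}+\frac1{t(\gamma-D)^2}.
\end{equation}
Take $t=\lfloor(1-\eta)\ln(1/\epsilon)/D\rfloor$ and $\gamma=(1+\eta)D$. The first term is at most $\epsilon^{\eta^2}$, and both terms vanish as $\epsilon\to0$. A wrong announcement adds at most $\epsilon$ to the probability of stopping, so (\ref{converse}) follows. Together with (\ref{upper}), this proves (b).

\subsection{The comparison at a fixed error}

Under the hypothesis of (c), take $t=T$ and $n=100T^2$. By (\ref{resample}), $\E\mu_n^T(E)\ge0.89$, so $\mu_n^T(E)\ge1/2$ with probability at least $0.78$. On this event, (F4) and (\ref{safe}) give $Td_n\ge\ell/2$, where $\ell=\ln(1/(4\epsilon))>0.9$. Equivalently, $nd_n\ge50T\ell$.

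With probability at least $0.78^2>0.6$, this inequality holds both for episodes $1,\ldots,n$ and for episodes $n+1,\ldots,2n$. For the first batch it implies that the target has the strictly highest count, so the target is proposed at time $n$. For the second, (\ref{Wbound}) shows that at time $2n$ the evidence against every rival satisfies $\ln W\ge50T\ell-\ln(n+1)$. This is at least $\ln(n(n+1)/\epsilon)$, because
\[
3\ln(n+1)+\ln4+\ell\le16T+\ell\le50T\ell .
\]
The rule has therefore stopped by time $2n=200T^2$. \qed

\section{Derivation of the examples}

\subsection{Corollary~\ref{cor:decay}}

Suppose that $\sum_ma_m^j<\infty$. Then $a_m\to0$, so the supremum $c$ is attained and $c<a_0$. The number of meanings common to any given $j$ episodes has finite mean. Almost surely, it is finite for every choice of $j$ episodes.

A phantom of positive frequency is eventually inferred $j$ times. From then on, the incidental meanings that share its history form a decreasing sequence of finite nonempty sets. Some incidental meaning therefore shares its history for ever. By countability, some fixed $m$ does so with positive probability. The phantom must then agree with $m$ in an episode with probability one, so its pair is $(p_m,q_m)$. A phantom of frequency zero has the pair $(a_0,0)$, which is the limit of $(p_m,q_m)$. Hence $K$ is the closure of $\{(p_m,q_m):m\ge1\}$, and $\theta=c$. The word is verifiable by Theorem~\ref{thm:verify}. Also $\rho<1$, since $(0,0)\in K$ would give $\theta\ge a_0$.

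For independent meanings, $p_m=a_0(1-a_m)$ and $q_m=(1-a_0)a_m$, so
\[
\chi_m=\left(\sqrt{a_0a_m}+\sqrt{(1-a_0)(1-a_m)}\right)^2 .
\]
This increases with $a_m$ for $a_m\le a_0$. Since $1-p_m-q_m\le\chi_m$, we have $\lambda\le\sup_{m\ge1}\chi_m$. Applying (\ref{swap}) to the isolate-and-count learner gives the reverse inequality. The function $d$ is nondecreasing in $p$ and nonincreasing in $q$, so its minimum is attained at $a_m=c$. This proves (\ref{indep}).

Now let the meanings be independent, with $\sum_ma_m^j=\infty$ for every $j$. Condition on a history of the target that has positive probability and contains $h$ absences in $t$ episodes. Each incidental meaning has this history with probability at least $a_m^t(1-a_0)^h$, independently of the others. The second factor is positive, since $h=0$ when $a_0=1$ and the factor is then $1$. By the second Borel--Cantelli lemma, infinitely many meanings share the history. Thus $u_t=1$ for all $t$, and $\rho=1$. \qed

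\subsection{Corollary~\ref{cor:disj}}

By Corollary~\ref{cor:decay}, the original meanings satisfy $a_m\to0$ and $c<a_0$.

If $\sum_ma_m<\infty$, an episode almost surely contains finitely many original meanings, and these determine the disjunctions it contains. The enlarged distribution is therefore discrete, and $\mu_t\to\mu$ in total variation almost surely. Observed frequencies converge uniformly, so $\theta\le\max(c,\eta)<a_0$.

If $\sum_ma_m=\infty$, fix $t$. Since $\sum_{m\ge1}a_m(1-a_m)^{t-1}=\infty$, each of the first $t$ episodes almost surely contains infinitely many original incidental meanings that occur in none of the others. For each episode that contains the target, choose one such meaning with $a_m\le\eta/t$. The disjunction of the chosen meanings has frequency at most $\eta$, and it has exactly the target's history. If the target has not occurred at all, use instead an original incidental meaning that has not occurred. One exists almost surely, because $\sum_m(1-a_m)^t=\infty$. Hence $u_t=1$ for all $t$, and the word is not learnable. \qed

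\end{document}
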